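# A derivative-free bootstrap of arbitrary order for degenerate U-statistics with estimated parameters and the composite Kernel Stein Discrepancy test

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a bootstrap test for degenerate $U$-statistics with estimated parameters whose level error can be made smaller than any given power of the sample size. It resamples the data, and needs neither samples from the model nor derivatives in the parameter. For smooth cores of infinite rank, $m$ nested rounds of resampling give a level error of $O(n^{-m})$, and this exponent cannot be raised in general. One round gives $O(n^{-1})$ even with a fixed number of replications. The bootstrap remains consistent for cores that are only Lipschitz in the parameter. This extends the main theorems of Baier, Brück and Reimoser (arXiv:2510.22792) and corrects a factor in their limit law. We apply the results to composite goodness-of-fit testing with the Kernel Stein Discrepancy.

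## 1 Introduction

A goodness-of-fit test is only as reliable as its critical value. Suppose that we observe an i.i.d. sample $X_1,\dots,X_n$ from a distribution $Q$ on $\mathbb R^d$ and want to test
$$H_0^C:\ Q\in\{P_\theta\}_{\theta\in\Theta}\qquad\text{against}\qquad H_1^C:\ Q\notin\{P_\theta\}_{\theta\in\Theta}.$$
When the model densities have intractable normalizing constants, a natural tool is the Kernel Stein Discrepancy (KSD) of Liu et al. (2016) and Chwialkowski et al. (2016). Combined with an estimator $\hat\theta_n$, it leads to a statistic of the form
$$T_n=nU_nh_{\hat\theta_n},\qquad U_nf=\frac1{n(n-1)}\sum_{i\ne j}f(X_i,X_j).$$
Under the null hypothesis the core $h_\theta$ is degenerate at the true parameter, and estimating that parameter changes the limit law. Critical values must therefore be estimated, preferably without sampling from the model.

Statistics of this form were studied by de Wet and Randles (1987), Jiménez-Gamero et al. (2003) and Leucht and Neumann (2009). Key et al. (2025) proposed the composite KSD test. Baier, Brück and Reimoser (2025) studied its limit law and gave a bootstrap for general three times differentiable cores, which requires evaluating $\nabla_\theta h_\theta$. Since then, Huang and Niu (2025) have validated an influence-adjusted wild bootstrap and a parametric bootstrap for the KSD, and Escanciano and de Uña-Álvarez (2026) have treated orthogonalized kernel statistics. These are first-order results. To our knowledge, none gives a rate for the error in the level.

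More is known without parameter estimation. Götze (1979, 1984) and Bentkus and Götze (1999) derived expansions for statistics with non-Gaussian limits, and Chakraborty and Das (2026) proved Berry–Esseen and bootstrap bounds for norms of Hilbert-valued $U$-statistics. Closest to our work, Götze and Zitikis (1995) obtained bootstrap confidence regions with error $O(n^{-1})$ for a class of degenerate von Mises statistics.

In this paper we allow estimated parameters and attain the level error $O(n^{-m})$ **for every $m$** (Theorem 4). This requires a smooth core and finite moments of all orders. Under assumptions weaker than those of Baier et al. (2025), the same bootstrap is still consistent (Theorem 3). Their bootstrap, in contrast, generally does not reproduce the null law (Remark 1).

The procedure combines two classical ideas: removing the linear part of a degenerate functional before resampling (Babu, 1984; Arcones and Giné, 1992; Chen and Fang, 2019), and iterating the bootstrap (Beran, 1988; Hall and Martin, 1988). The usual analysis of the iterated bootstrap concerns functions of finitely many means under Cramér's condition (Hall, 1992), and $T_n$ is not such a function. The main difficulty is to control the characteristic functions of the discrete bootstrap laws at high frequencies. We do so by fixing the resampling weights and integrating by parts in the *original observations*, which works at every depth of resampling.

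Section 2 recalls the KSD. Section 3 gives the assumptions, the limit law and its expansion. Section 4 introduces the bootstrap and applies it to the KSD. The proofs are in the Appendix.

## 2 The KSD

We write $\nu f=\int f\,d\nu$ and $\nu^2=\nu\otimes\nu$. Let $P_\theta$ have a positive density $p_\theta$ on $\mathbb R^d$ with score $s_\theta=\nabla_x\log p_\theta$, and let $k$ be a positive definite kernel. Then $\mathrm{KSD}^2_q(p_\theta)=Q^2h_\theta$, where
$$h_\theta(x,x')=s_\theta(x)^Ts_\theta(x')k(x,x')+s_\theta(x)^T\nabla_{x'}k(x,x')+s_\theta(x')^T\nabla_xk(x,x')+\sum_{i=1}^d\partial_{x_i}\partial_{x_i'}k(x,x').\tag{1}$$
This core is positive semidefinite (Chwialkowski et al., 2016). The kernel $k$ is *integrally strictly positive definite* if $\iint f(x)k(x,x')f(x')\,dx\,dx'>0$ for all nonzero $f\in L^2(\mathbb R^d)$.

**Definition 1.** A function of $(\theta,x)$ or $(\theta,x,x')$ is *tempered* if it is infinitely differentiable and each partial derivative, including the function itself, is bounded by a polynomial in the data arguments, locally uniformly in $\theta$.

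The Gaussian and inverse multiquadric kernels are tempered. So are the scores of Gaussian families, Gaussian mixtures and exponential families with polynomial sufficient statistics.

## 3 Asymptotic distribution of the composite statistic

### 3.1 Assumptions

From now on $h_\theta$ is any symmetric core, and $\theta_0$ is an interior point of $\Theta\subseteq\mathbb R^p$. The estimator is a functional $\hat\theta_n=\psi(\mathbb Q_n)$ of the empirical measure. With $g_\theta(x)=Qh_\theta(x,\cdot)$ and $\mu(\theta)=Q^2h_\theta$, the null hypothesis is
$$H_0:\quad g_{\theta_0}=0\ \ Q\text{-a.e.}\quad\text{and}\quad\nabla\mu(\theta_0)=0.$$
The first two assumptions are used only for the first-order results. Throughout, $X,X'$ are independent with law $Q$.

**Assumption 1.** Near $\theta_0$ we have $|h_\theta-h_{\theta'}|\le\Lambda|\theta-\theta'|$ for a symmetric function $\Lambda$, and
$$\mathbb E[h_{\theta_0}(X,X')^2+\Lambda(X,X')^2+\Lambda(X,X)]<\infty .$$
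For $Q$-a.e. $x$, the map $\theta\mapsto g_\theta(x)$ is differentiable at $\theta_0$ with gradient $\dot g(x)$. The function $\mu$ has a second-order Taylor expansion at $\theta_0$ with Hessian $H$.

**Assumption 2.** The vector $\big(nU_nh_{\theta_0},\,2\sqrt n(\mathbb Q_n-Q)\dot g,\,\sqrt n(\hat\theta_n-\theta_0)\big)$ converges weakly to some $(Z_1,Z_2,Z_3)$.

Both follow from Assumption 6 of Baier et al. (2025): take $\Lambda=\sup_\theta|\nabla_\theta h_\theta|$ and replace $U_n\nabla_\theta h_{\theta_0}$ by its Hoeffding projection. Here only averages of the core are differentiated, so the core itself may have kinks.

For the higher-order results, let $\mathcal P$ be the set of probability measures on $\mathbb R^d$ with all moments finite, and put $\langle x\rangle=(1+|x|^2)^{1/2}$. For integers $s,w\ge d$ define
$$\|\nu\|_{s,w}=\sup\Big\{|\nu f|:\ \sum_{j\le s}\int|\nabla^jf(x)|^2\langle x\rangle^{-2w}dx\le1\Big\}.$$
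These norms decrease in $s$ and increase in $w$. A *neighbourhood* of $Q$ is a finite intersection of balls $\{P\in\mathcal P:\|P-Q\|_{s,w}<\eta\}$.

**Definition 2.** A function $\phi$ defined on a neighbourhood of $Q$ is *smooth* if for every $s\ge d$ there are $w$, $C$ and a neighbourhood $\mathcal U$ such that $\phi$ is $C^s$ on every finite-dimensional simplex in $\mathcal U$ and
$$|D^j\phi(P)[\nu_1,\dots,\nu_j]|\le C\prod_{i\le j}\|\nu_i\|_{s,w}\qquad(0\le j\le s,\ P\in\mathcal U,\ \nu_i\in\mathcal P-\mathcal P).$$
Functions of several measures, and of Euclidean variables near a given point, are treated in the same way.

If $f$ is tempered, then $Pf_\theta$ and $(P'\otimes P)f_\theta$ are smooth in all their arguments. By the chain rule and the implicit function theorem, smoothness is preserved under composition and under solving equations with a nonsingular Jacobian.

**Assumption 3.** $Q\in\mathcal P$ is concentrated on a connected open set $\mathcal X$, on which it has a positive, continuously differentiable density $q$.

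**Assumption 4.**

1. The core $h$ is tempered.
2. The functional $\psi$ is smooth, with $\psi(Q)=\theta_0$.
3. The quadratic form $f\mapsto\mathbb E[f(X)h_{\theta_0}(X,X')f(X')]$ on the centred functions in $L^2(Q)$ has infinite rank.

The second condition covers $C^\infty$ functions of moments. It also covers the solution near $\theta_0$ of $\mathbb Q_nf_\theta=0$ or $\mathbb Q_n^2f_\theta=0$, for tempered $f$ with a nonsingular population Jacobian. Maximum likelihood, score matching and minimum KSD estimators are of this type in regular tempered models.

### 3.2 Limit law and expansion of $T_n$

**Theorem 1 (Convergence under the null hypothesis).** Under $H_0$ and Assumptions 1 and 2,
$$T_n\xrightarrow{d}Z:=Z_1+Z_2^TZ_3+\tfrac12Z_3^THZ_3 .$$

**Theorem 2 (Expansion under the null hypothesis).** Under $H_0$ and Assumptions 3 and 4, there are bounded $C^\infty$ functions $F_0,F_1,\dots$ such that, for every $K\ge1$,
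$$\sup_z\Big|\mathbb P(T_n\le z)-\sum_{l<K}n^{-l}F_l(z)\Big|=O(n^{-K}).$$

Parameter estimation adds terms of order $n^{-1/2}$ to $T_n$, yet its distribution function involves only integer powers of $n^{-1}$. This is why each round of resampling below gains a full factor $n^{-1}$.

## 4 A bootstrap of arbitrary order for degenerate U-statistics with estimated parameters

For a probability measure $P$, let $P^\star$ be the empirical measure of $n$ independent draws from $P$, and let $U(P^\star)f$ be the $U$-statistic of these draws. Fix an integer $L\ge2$ and put $\alpha_l=(-1)^{l-1}\binom Ll/l$. Since $L$-th differences annihilate polynomials of degree below $L$,
$$\sum_{l=1}^L\alpha_l\,l^j=\mathbf 1\{j=1\}\qquad(1\le j\le L).\tag{2}$$
With $\theta=\psi(P)$ and $\theta^\star=\psi(P^\star)$, our bootstrap statistic is
$$R_n(P^\star,P)=n\Big\{U(P^\star)h_{\theta^\star}-2(P^\star\otimes P)h_\theta+P^2h_\theta-\sum_{l=1}^L\alpha_lP^2\big(h_{\theta+l(\theta^\star-\theta)}-h_\theta\big)\Big\}.\tag{3}$$
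We set it to zero if one of the parameter values is undefined or outside $\Theta$. The two middle terms impose degeneracy at $\theta$. By (2), the sum imposes a vanishing gradient without differentiating the core.

For consistency we use the counterpart of Assumption 7 of Baier et al. (2025), which under their Assumption 6 implies it. The symbol $\overset{\star}{\to}$ denotes weak convergence given the data, in probability.

**Assumption 5.** Let $h_{\theta_0,n}$ be $h_{\theta_0}$ centred under $\mathbb Q_n$ in both arguments. Then
$$\big(nU(\mathbb Q_n^\star)h_{\theta_0,n},\ 2\sqrt n(\mathbb Q_n^\star-\mathbb Q_n)\dot g,\ \sqrt n(\psi(\mathbb Q_n^\star)-\hat\theta_n)\big)\overset{\star}{\to}(Z_1,Z_2,Z_3).$$

**Theorem 3 (Consistency).** Under $H_0$ and Assumptions 1, 2 and 5, $R_n(\mathbb Q_n^\star,\mathbb Q_n)\overset{\star}{\to}Z$.

**Remark 1.** Theorem 1 of Baier et al. (2025) states the limit $Z'=Z_1+Z_2^TZ_3+Z_3^THZ_3$, because the Taylor expansion in its proof omits the factor $\frac12$. Their bootstrap does converge to $Z'$, by their Theorem 3. For the KSD, $H$ is positive semidefinite. Hence $Z'\ge Z$, and the two laws differ unless $HZ_3=0$ almost surely, so their test errs on the conservative side. For the minimum KSD estimator, $Z_3=-H^{-1}Z_2$ and $Z'=Z_1$, so their correction vanishes in the limit. The $V$-statistic limit of Huang and Niu (2025) agrees with the factor $\frac12$.

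We now iterate. For a nominal level $\gamma\in(0,1)$, define critical values by $c_0=0$ and
$$c_{i+1}(P)=c_i(P)+\mathrm{Quantile}\big(1-\gamma;\ R_n(P^\star,P)-c_i(P^\star)\big).\tag{4}$$
Thus $c_1(\mathbb Q_n)$ is the ordinary bootstrap quantile, and $c_m(\mathbb Q_n)$ uses $m$ nested rounds of sampling with replacement. The following is our main result.

**Theorem 4 (Accuracy of arbitrary order).** Let Assumptions 3 and 4 hold, and let $m\ge1$ and $L\ge2m$.

(i) Under $H_0$ there is a constant $b_m$ such that
$$\mathbb P\big(T_n>c_m(\mathbb Q_n)\big)=\gamma+b_mn^{-m}+O(n^{-m-1}).$$

(ii) If $\mu(\theta_0)>0$, then $\mathbb P(T_n\le c_m(\mathbb Q_n))=O(n^{-N})$ for every $N$.

(iii) If each quantile in (4) is computed from $B\ge n^{2m+1}$ independent replications, the level is $\gamma+O(n^{-m})$ and (ii) still holds.

The constants depend on $Q$, and Appendix B shows that $b_m$ can be nonzero for every $m$. Nested resampling is expensive, so the following version for $m=1$ is the most useful one in practice. Hall (1986) observed the analogous effect for smooth functions of means.

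**Proposition 1.** Let $H_0$ and Assumptions 3 and 4 hold. Fix $B$ with $\gamma(B+1)\in\mathbb N$, and let $T^{(1)},\dots,T^{(B)}$ be conditionally independent copies of $R_n(\mathbb Q_n^\star,\mathbb Q_n)$. Then
$$\mathbb P\Big(\frac{1+\#\{b:T^{(b)}>T_n\}}{B+1}\le\gamma\Big)=\gamma+O(n^{-1}).$$

### 4.1 Bootstrapping the KSD

For the KSD, the rank condition holds automatically.

**Corollary 1.** Let $h_\theta$ be the core (1), with $k$ and $s_\theta$ tempered and $k$ integrally strictly positive definite. Let Assumption 3 hold, let $\psi$ be smooth, and put $\theta_0=\psi(Q)$. If $Q=P_{\theta_0}$, the conclusions of Theorem 2, Theorem 4(i) and Proposition 1 hold. If $\mathrm{KSD}_q(p_{\theta_0})>0$, the conclusion of Theorem 4(ii) holds. Theorem 4(iii) applies in both cases.

This covers, for example, the normality test simulated by Baier et al. (2025).

> **Algorithm 1: A composite KSD test of order $m$**
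>
> **Require:** the sample, $\psi$, $\gamma$, $m$ and $B$. Set $L=2m$ and $c_0=0$.
>
> 1. Compute $\hat\theta_n$ and $T_n$.
> 2. Evaluate $c_m(\mathbb Q_n)$ recursively. To evaluate $c_{i+1}(P)$, draw $B$ resamples $P^\star$, compute $R_n(P^\star,P)-c_i(P^\star)$ for each, and add the empirical $(1-\gamma)$-quantile to $c_i(P)$.
>
> **Decision:** reject $H_0^C$ if $T_n>c_m(\mathbb Q_n)$.

**Remark 2 (Data-dependent bandwidths).** The bandwidth $\ell$ of a Gaussian kernel can be appended to $\theta$, since Stein's identity holds for every $\ell$. Corollary 1 therefore allows smooth bandwidth rules such as $\ell^2=\mathbb Q_n^2|x-x'|^2$, recomputed in each resample. The median heuristic is not smooth and is not covered.

## Appendix A: Proofs

### A.1 Technical results

Put $\varepsilon=n^{-1/2}$. We write $Y_n=O_{\rm mom}(a_n)$ if every moment of $\|Y_n\|/a_n$ is bounded in $n$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-N})$ for every $N$.

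Define the resampling chain $Q_0=Q$, $Q_1=\mathbb Q_n$ and $Q_{j+1}=Q_j^\star$. For $j\ge1$ let $W_{j,i}$ count the copies of the $i$-th observation in $Q_j$, and set $W_{0,i}=0$. These weights are independent of the data. They are $O_{\rm mom}(1)$, since $W_{1,i}=1$ and, for $j\ge1$, $W_{j+1,i}$ is conditionally binomial with mean $W_{j,i}$. With $\xi_i=\delta_{X_i}-Q$,
$$G_j:=\sqrt n(Q_{j+1}-Q_j)=\varepsilon\sum_i(W_{j+1,i}-W_{j,i})\xi_i.\tag{5}$$

**Lemma 1.** Assume $H_0$ and Assumption 1, and let $f_t=h_{\theta_0+\varepsilon t}-h_{\theta_0}$. For $j,j'\in\{1,2\}$, uniformly over bounded sets of $t$,
$$n(Q_j\otimes Q_{j'})f_t=t^T\sqrt n(Q_j+Q_{j'}-2Q)\dot g+\tfrac12t^THt+o_{\mathbb P}(1).$$
For $j=j'$, the same expansion holds for $nU(Q_j)f_t$.

*Proof.* Let $\bar f$ be $f$ centred under $Q$ in both arguments. The left side equals
$$n\mu(\theta_0+\varepsilon t)+n(Q_j+Q_{j'}-2Q)g_{\theta_0+\varepsilon t}+\frac1n\sum_{i,i'}W_{j,i}W_{j',i'}\bar f_t(X_i,X_{i'}).$$
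The first term tends uniformly to $\frac12t^THt$.

For the second term, the functions $e_{n,t}=\sqrt n\,g_{\theta_0+\varepsilon t}-t^T\dot g$ are Lipschitz in $t$ with the square integrable constant $2Q\Lambda(x,\cdot)$. They tend to zero in $L^2(Q)$ by dominated convergence, so $\sqrt n(Q_j-Q)e_{n,t}\to0$ in probability for each $t$. Symmetrization and Dudley's bound, applied given the weights, bound the expected modulus of continuity at scale $\eta$ by $C\eta\sqrt{\log(1/\eta)}$. The convergence is therefore uniform.

In the third term, the indices $i=i'$ contribute $O_{\mathbb P}(\varepsilon)$. For the other indices, split $f_t$ before centring according to whether $\Lambda>\sqrt n$. The expected supremum of the part with $\Lambda>\sqrt n$ is at most
$$C\sqrt n\,\mathbb E[\Lambda\mathbf 1\{\Lambda>\sqrt n\}]\le C\,\mathbb E[\Lambda^2\mathbf 1\{\Lambda>\sqrt n\}]\to0 .$$
Call the other part $Y_n(t)$, and take $r>\max(p,2)$. Two applications of Burkholder's inequality, given the weights, yield
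$$\|Y_n(t)-Y_n(t')\|_{L^r}\le C|t-t'|\,\|\varepsilon\Lambda\mathbf 1\{\varepsilon\Lambda\le1\}\|_{L^r}\le Cn^{-1/r}|t-t'|.$$
As $Y_n(0)=0$, Kolmogorov's chaining bound gives $\sup_t|Y_n(t)|=o_{\mathbb P}(1)$.

The last claim follows from $(n-1)U(Q_j)f_t=nQ_j^2f_t-\int f_t(x,x)Q_j(dx)$, where the integral is uniformly $O_{\mathbb P}(\varepsilon)$. ∎

For the rest of this subsection, Assumption 3 is in force. Each step uses finitely many derivatives and moments. We take $s$ and then $w$ large enough, and the neighbourhood $\mathcal U$ small enough, for the step at hand. Constants are uniform in $P\in\mathcal U$.

Let $\mathcal E$ be the completion of the span of $\mathcal P-\mathcal P$ under $\|\cdot\|_{s,w}$. It is a separable Hilbert space, and derivatives of smooth functions extend to bounded multilinear forms on it. Sobolev's inequality on unit balls and direct integration give, respectively:

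**(S1)** The map $x\mapsto\delta_x-P\in\mathcal E$ is $C^{s-d-1}$. It and these derivatives have norm $O(\langle x\rangle^w)$.

**(S2)** If $f$ and its derivatives up to order $s$ are bounded by $\langle x\rangle^w$, then $|\nu f|\le C\|\nu\|_{s,w+d}$.

By (S2), any given moment of $P$ is bounded on a suitable neighbourhood. By (S1), (5) and the Marcinkiewicz–Zygmund inequality in $\mathcal E$, we have $G_j=O_{\rm mom}(1)$. In particular, $Q_j$ lies in any given neighbourhood of $Q$ w.o.p.

A *polynomial* on $\mathcal E$ is a finite sum of bounded multilinear forms evaluated on the diagonal, and its *size* is the sum of their norms. Let $\Gamma_P$ be the centred Gaussian element of $\mathcal E$ whose covariance $\Sigma_P$ is that of $\delta_x-P$ under $P$. Define
$$\mathcal M_j\Phi(y)=\int D^j\Phi(y)[(\delta_x-P)^j]\,P(dx),\qquad j\ge2 .$$
The next lemma is classical. We prove it by the method of Bergström (1951) in order to record the form of the coefficients.

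**Lemma 2.** There are operators $\mathcal L_0=\mathrm{Id},\mathcal L_1,\dots$ with the following properties. For $b\ge1$, $\mathcal L_b$ is a universal linear combination of nonempty products $\mathcal M_{j_1}\cdots\mathcal M_{j_i}$ with $j_1+\dots+j_i\equiv b\pmod2$. For every $M$ there is a $J$ such that, if $\|D^j\Phi(y)\|\le C_\Phi(1+\|y\|)^r$ for $j\le J$, then
$$\Big|\mathbb E\Phi\big(\sqrt n(P^\star-P)\big)-\sum_{b<M}\varepsilon^b\,\mathbb E\mathcal L_b\Phi(\Gamma_P)\Big|\le C_{M,r}C_\Phi\varepsilon^M .$$

*Proof.* The operators $\mathcal S\Phi(y)=\int\Phi(y+\varepsilon(\delta_x-P))P(dx)$ and $\mathcal N\Phi(y)=\mathbb E\Phi(y+\varepsilon\Gamma_P)$ commute, and the first expectation equals $\mathcal S^n\Phi(0)$. Let $\Delta=\mathcal S-\mathcal N$. Sorting the terms of $(\mathcal N+\Delta)^n$ by the position of the $M$-th factor $\Delta$ gives
$$\mathcal S^n=\sum_{l<M}\binom nl\Delta^l\mathcal N^{n-l}+\Delta^M\sum_{i=0}^{n-M}\binom{n-1-i}{M-1}\mathcal S^i\mathcal N^{n-M-i}.$$
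The first two moments match, so Taylor's formula expands $\Delta$ to any order as $\sum_{j\ge3}\varepsilon^j\mathcal D_j/j!$. Here $\mathcal D_j=\mathcal M_j$ for odd $j$, and $\mathcal D_j=\mathcal M_j-(j-1)!!\,\mathcal M_2^{j/2}$ for even $j$.

Products of at most $n$ factors $\mathcal S,\mathcal N$ preserve polynomial bounds up to a constant, and the coefficients of the last sum add up to $\binom nM$. The last term thus contributes $O(C_\Phi n^M\varepsilon^{3M})=O(C_\Phi\varepsilon^M)$.

In the first sum, $\mathcal N^{n-l}\Psi(0)=\mathbb E\Psi(\sqrt{1-l\varepsilon^2}\,\Gamma_P)$. The heat equation expands this in powers of $\varepsilon^2\mathcal M_2$. Moreover, $\binom nl$ is a polynomial of degree $l$ in $\varepsilon^{-2}$. So the $l$-th term starts at order $\varepsilon^l$, and each power of $\varepsilon$ has the parity of the order of its operator. Collecting powers proves the claim. ∎

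The key lemma controls high frequencies. Its integration by parts is of Malliavin type, as used for normalized sums by Bally and Caramellino (2016). We say that a bounded symmetric bilinear form $A$ on $\mathcal E$ has *infinite rank* if the integral operator on $L^2(Q)$ with kernel $A(x,x')=A[\delta_x-Q,\delta_{x'}-Q]$ has infinite rank.

**Lemma 3.** For $a=0,1,2$ let $S_a=\varepsilon\sum_i\beta_{a,i}\xi_i$, where the weights are independent of the data and are $O_{\rm mom}(1)$ uniformly in $i$. Suppose that, for some $c>0$, w.o.p. at least $cn$ indices satisfy $(\beta_{0,i},\beta_{1,i})=(1,0)$. Let
$$V=A[S_0,S_0]-A[S_1,S_1]+\varepsilon\Pi_n(S_0,S_1,S_2),$$
where $A$ has infinite rank and the real polynomials $\Pi_n$ have bounded degree and size. Then, for all $\kappa,N>0$,
$$\sup_{|t|\ge n^\kappa}|\mathbb Ee^{\mathrm itV}|=O(n^{-N}).$$

*Proof.* Put $\eta=\min(\kappa,1)/8$, and choose integers $r\ge N/\eta$ and $J\ge2N/\kappa$.

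*Step 1: directions.* For $v\in C_c^\infty(\mathcal X;\mathbb R^d)$ let $e_v=\int v(x)\cdot\nabla_x\delta_x\,Q(dx)\in\mathcal E$. Suppose that $f\in L^2(Q)$ is orthogonal to all functions $x\mapsto A[\delta_x-Q,e_v]$. Then $x'\mapsto\int f(x)A(x,x')Q(dx)$ has zero gradient on the connected set $\mathcal X$. It also has mean zero, so it vanishes. Since $A$ has infinite rank, these functions must span an infinite-dimensional space. We can therefore choose $v_1,\dots,v_r$ such that $(A[\xi_1,e_{v_l}])_{l\le r}$ has a nonsingular covariance matrix.

*Step 2: integration by parts.* Restrict all expectations to the event in the hypothesis, which depends only on the weights. Among its indices choose disjoint blocks $I_1,\dots,I_J$ of size $\lfloor cn/J\rfloor=:\rho_nn$. Define
$$\partial_{b,l}=\varepsilon\sum_{i\in I_b}v_l(X_i)\cdot\nabla_{X_i},\qquad\omega_{b,l}=\varepsilon\sum_{i\in I_b}\frac{\operatorname{div}(qv_l)}q(X_i).$$
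The summands of $\omega_{b,l}$ are bounded and centred, so $\omega_{b,l}=O_{\rm mom}(1)$. Given the weights, the divergence theorem yields
$$\mathbb E[(\partial_{b,l}+\omega_{b,l})Y]=0\tag{6}$$
whenever $Y$ is $C^1$ in the variables of block $b$ and the terms are integrable.

Applying the $\partial_{b,l}$ repeatedly to an $S_a$, or to $V$, gives variables that are $O_{\rm mom}(1)$. By the choice of the blocks, $\partial_{b,l}S_1=0$ and $\partial_{b,l}S_0=\rho_ne_{v_l}+O_{\rm mom}(\varepsilon)$. Hence
$$\partial_{b,l}V=2\rho_nA[S_0,e_{v_l}]+O_{\rm mom}(\varepsilon).$$

*Step 3: non-degeneracy.* Let $\sigma_b=\sum_l(\partial_{b,l}V)^2$. A sum of $n'$ i.i.d. vectors in $\mathbb R^r$ with nonsingular covariance falls into any given ball of radius $\varrho\ge1$ with probability at most $C(\varrho/\sqrt{n'})^r$ (Esseen, 1968). Apply this to the contribution of $I_1$ to $(\sqrt nA[S_0,e_{v_l}])_{l\le r}$, given everything else, with $\varrho=Cn^{1/2-\eta}$. As $\rho_n\to c/J$, we get
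$$\mathbb P(\sigma_b<2n^{-2\eta})=O(n^{-\eta r})=O(n^{-N}).$$

*Step 4: iteration.* Let $\chi:\mathbb R\to[0,1]$ be $C^\infty$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Set
$$Y_0=\prod_{b\le J}\chi(n^{2\eta}\sigma_b),\qquad Y_b=\sum_l(\partial_{b,l}+\omega_{b,l})\Big(Y_{b-1}\frac{\partial_{b,l}V}{\sigma_b}\Big).$$
Apply (6) to $e^{\mathrm itV}Y_{b-1}\partial_{b,l}V/\sigma_b$ and sum over $l$. This gives
$$\mathrm it\,\mathbb E[e^{\mathrm itV}Y_{b-1}]=-\mathbb E[e^{\mathrm itV}Y_b].$$
The blocks are disjoint, so no $\omega_{b,l}$ is ever differentiated, and $q\in C^1$ suffices.

Each $Y_b$ vanishes unless $\min_{b'}\sigma_{b'}\ge n^{-2\eta}$. Each step divides once by some $\sigma_b$ and differentiates once. It therefore costs at most a factor $n^{4\eta}$, apart from factors that are $O_{\rm mom}(1)$. Hence $\mathbb E|Y_J|\le Cn^{4\eta J}$, and
$$|\mathbb Ee^{\mathrm itV}|\le O(n^{-N})+C(n^{4\eta}/|t|)^J=O(n^{-N}).\qquad∎$$

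We can now expand the bootstrap law at every depth. A *root* is a smooth function $\tau(P',P,u)$ near $(Q,Q,0)$ such that

- $\tau(P,P,0)=0$ and $D_1\tau(P,P,0)=0$ for all $P$ near $Q$, and
- $A_P:=\frac12D_1^2\tau(P,P,0)$ has infinite rank at $P=Q$.

Here $D_1$ is the derivative in $P'$. For $a\ge0$ define the polynomial
$$\tau_a(P;y)=\sum_{b+2c=a+2}\frac1{b!\,c!}D_1^b\partial_u^c\tau(P,P,0)[y^b].$$
It satisfies $\tau_a(P;-y)=(-1)^a\tau_a(P;y)$.

**Proposition 2.** For every root there are smooth functions $F_l(P,z)$, $l\ge0$, with bounds uniform in $z\in\mathbb R$, that have the following properties.

(i) Let $j\ge0$ and $K\ge1$. If $|Y_n-n\tau(Q_{j+1},Q_j,1/n)|\le Cn^{-K}$ w.o.p., then w.o.p.
$$\sup_z\Big|\mathbb P(Y_n\le z\mid Q_j)-\sum_{l<K}n^{-l}F_l(Q_j,z)\Big|\le C'n^{-K}.$$

(ii) $F_0(P,\cdot)$ is the distribution function of $\tau_0(P;\Gamma_P)$, and $\partial_zF_0(Q,z)>0$ whenever $0<F_0(Q,z)<1$.

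(iii) $F_l$ depends on $\tau$ only through $\tau_0,\dots,\tau_{2l}$. If $l\ge1$ and $\tau_{2l}$ is lowered by $e(P)$ while $\tau_0,\dots,\tau_{2l-1}$ stay fixed, then $F_l$ increases by $e(P)\partial_zF_0$.

*Proof. Step 1: the coefficients.* Expand formally
$$\exp\Big(\mathrm it\sum_a\varepsilon^a\tau_a\Big)=e^{\mathrm it\tau_0}\sum_a\varepsilon^a\Pi_a .$$
Each $\Pi_a$ is a polynomial in $(t,y)$ with parity $(-1)^a$ in $y$. Since $\Gamma_P$ is symmetric, $\mathbb E\mathcal L_b(e^{\mathrm it\tau_0}\Pi_a)(\Gamma_P)=0$ when $a+b$ is odd. Define
$$\hat F_l(P,t)=\sum_{a+b=2l}\mathbb E\,\mathcal L_b(e^{\mathrm it\tau_0}\Pi_a)(\Gamma_P).$$
This does not depend on $(s,w)$, and $\hat F_l(P,0)=\mathbf 1\{l=0\}$. It is a sum of terms
$$t^c\,\mathbb E\big[e^{\mathrm it\tau_0(P;\Gamma_P)}\Pi(\Gamma_P)\big]\tag{7}$$
with polynomials $\Pi$ of bounded size.

Its derivatives in $(P,t)$ have the same form. A derivative in $P$ falls on a derivative of $\tau$, on some $\mathcal M_j$, or on the law of $\Gamma_P$. By Gaussian interpolation, the last case amounts to applying half the derivative of $\mathcal M_2$ to the integrand.

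To bound derivatives of $\mathcal M_j$, let $T$ be a $j$-linear form of norm one. Then $\int T[(\delta_x-P)^j]P(dx)$ is a polynomial in $P$. In its derivatives, each direction $\nu$ is either an argument of $T$ or the integrating measure. By (S1) and (S2), it contributes at most $C\|\nu\|_{s-d-1,jw+d}$ in either case.

Consequently, a derivative of $\hat F_l$ in directions $\nu_1,\nu_2,\dots$ is a sum of terms (7) of size at most $C\prod_i\|\nu_i\|_{s-d-1,w'}$, for some $w'$. The power $c$ and the degree of $\Pi$ are bounded in terms of $l$ and the order of the derivative.

To bound (7), diagonalize $\Sigma_P^{1/2}A_P\Sigma_P^{1/2}$, and let $\lambda_1,\lambda_2,\dots$ be its nonzero eigenvalues in order of decreasing modulus. Then $\Gamma_P$ is a linear series in independent standard normal variables $\zeta_i$, and $A_P[\Gamma_P,\Gamma_P]=\sum\lambda_i\zeta_i^2$. Condition on all of these variables except $\zeta_1,\dots,\zeta_r$, and use
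$$|\mathbb E\zeta^je^{\mathrm it\lambda\zeta^2}|\le C_j(1+|t\lambda|)^{-1/2}.$$
The expectation in (7) is then at most $C\operatorname{size}(\Pi)(1+|t\lambda_r|)^{-r/2}$ in modulus.

At $P=Q$, the $\lambda_i$ are the nonzero eigenvalues of the kernel $A_Q(x,x')$, so there are infinitely many. Both $A_P$ and $\Sigma_P$ are continuous at $Q$ in operator norm. For any $r$, therefore, $|\lambda_r|$ is bounded below on some neighbourhood.

It follows that any finite set of derivatives of $\hat F_l$ decays faster than a prescribed power of $|t|$ on a suitable neighbourhood. By Fourier inversion, $\hat F_l(P,t)=\int e^{\mathrm itz}f_l(P,z)dz$. Two integrations by parts in $t$ bound $f_l$ and the corresponding derivatives by multiples of $(1+z^2)^{-1}$. As $s$ is arbitrary, $F_l(P,z)=\int_{-\infty}^zf_l(P,z')dz'$ is smooth, uniformly in $z$.

Claim (iii) holds because $\tau_{2l}$ enters $\hat F_l$ only through the term $\mathrm it\tau_{2l}$ of $\Pi_{2l}$. Lowering it by $e(P)$ adds $-\mathrm it\,e(P)\hat F_0$, which is the transform of $e(P)\partial_zf_0$.

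For (ii), write $\tau_0(Q;\Gamma_Q)=\lambda_1\zeta_1^2+Y$ with $Y$ independent of $\zeta_1$. If $\lambda_1>0$ and $F_0(Q,z)>0$, then $Y$ charges a compact subset of $(-\infty,z)$. The convolution density is then bounded below near $z$. For $\lambda_1<0$, use $F_0(Q,z)<1$ instead.

*Step 2: low frequencies.* Let $M=2K+2$ and $V_P(y)=\sum_{a<M}\varepsilon^a\tau_a(P;y)$. Taylor's formula for $\lambda\mapsto\tau(Q_j+\lambda G_j,Q_j,\lambda^2)$ on $[0,\varepsilon]$ shows that w.o.p.
$$|n\tau(Q_{j+1},Q_j,1/n)-V_{Q_j}(G_j)|\le C\varepsilon^M(1+\|G_j\|)^{M+2}\le n^{-K}.\tag{8}$$
Let $\varphi(P,t)=\mathbb E\exp\{\mathrm itV_P(\sqrt n(P^\star-P))\}$. Expanding the exponential in $\varepsilon$ and applying Lemma 2 to each term gives
$$\Big|\varphi(P,t)-\sum_{l\le K}n^{-l}\hat F_l(P,t)\Big|\le Cn^{-K-1}(1+|t|)^{C_1}.$$
The left side is also $O(|t|)$, since both terms equal one at $t=0$ and have bounded derivatives. Use this second bound for $|t|\le n^{-K}$, and fix $0<\kappa<1$ with $C_1\kappa\le\frac12$. The integral of the left side against $dt/|t|$ over $|t|\le n^\kappa$ is then $O(n^{-K})$. By Step 1, so is the integral of each $|\hat F_l|/|t|$, $l\le K$, over $|t|\ge n^\kappa$.

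*Step 3: high frequencies.* We claim that, for every $N$,
$$\sup_{n^\kappa\le|t|\le n^K}\mathbb E\big[\mathbf 1_{\mathcal U}(Q_j)|\varphi(Q_j,t)|^2\big]=O(n^{-N}).\tag{9}$$
For $j=0$ this follows from Lemma 3 with $S_0=G_0$ and $S_1=S_2=0$.

For $j\ge1$, draw a second, conditionally independent resample from $Q_j$, with weights $W'_{j+1,i}$ and increment $G_j'$. The expectation in (9) equals
$$\mathbb E\big[\mathbf 1_{\mathcal U}(Q_j)\exp\{\mathrm it(V_{Q_j}(G_j)-V_{Q_j}(G_j'))\}\big].$$
Put $S_0=G_j$, $S_1=G_j'$ and $S_2=\varepsilon\sum_iW_{j,i}\xi_i$, so that $Q_j=Q+\varepsilon S_2$. Expand the coefficients of $V_P$ around $P=Q$, far enough that the error is at most $n^{-K-N}$ w.o.p. The difference in the exponent then takes the form required by Lemma 3, with $A=A_Q$. This replacement and the removal of the indicator change the expectation by $O(n^{-N})$.

It remains to check the condition on the weights. An index qualifies if $(W_{j,i},W_{j+1,i},W'_{j+1,i})=(1,2,1)$. All $n$ indices have $W_{1,i}=1$. An index of multiplicity one is drawn exactly once, or exactly twice, with probability tending to $e^{-1}$, or $e^{-1}/2$. Changing one draw changes the number of indices with prescribed multiplicities by at most two. The bounded differences inequality, applied at each depth in turn, gives at least $cn$ qualifying indices w.o.p. Lemma 3 now proves (9).

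*Step 4: conclusion.* By (9) and Markov's inequality,
$$\int_{n^\kappa\le|t|\le n^K}|\varphi(Q_j,t)|\frac{dt}{|t|}\le n^{-K}\quad\text{w.o.p.}$$
Esseen's smoothing inequality with cutoff $n^K$ gives (i) for $V_{Q_j}(G_j)$, after absorbing the term $l=K$ into the remainder. By (8) and Markov's inequality, the event $|Y_n-V_{Q_j}(G_j)|>(C+1)n^{-K}$ has conditional probability at most $n^{-K}$ w.o.p. The expansion is Lipschitz in $z$, so (i) carries over to $Y_n$. ∎

### A.2 Proof of Theorems 1 and 3

Put $t_0=\sqrt n(\hat\theta_n-\theta_0)$, $t_1=\sqrt n(\psi(Q_2)-\hat\theta_n)$ and $y_j=2G_j\dot g$. As $t_0$ is tight, Lemma 1 gives
$$T_n=nU_nh_{\theta_0}+t_0^Ty_0+\tfrac12t_0^THt_0+o_{\mathbb P}(1),$$
which proves Theorem 1.

Under Assumption 5, $t_1$ is tight as well. Apply Lemma 1 to each term of (3), and use (2) for the sum. Up to $o_{\mathbb P}(1)$, the difference $R_n(Q_2,Q_1)-nU(Q_2)h_{\theta_0,n}$ equals
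$$\begin{aligned}&(t_0+t_1)^T(y_0+y_1)+\tfrac12(t_0+t_1)^TH(t_0+t_1)-t_0^T(2y_0+y_1)-t_0^THt_0\\&\qquad+t_0^Ty_0+\tfrac12t_0^THt_0-t_1^T(y_0+Ht_0)\\&=t_1^Ty_1+\tfrac12t_1^THt_1 .\end{aligned}$$
By Markov's inequality, the remainder is also negligible given the data, in probability. Assumption 5 now yields Theorem 3. ∎

### A.3 Proof of Theorem 2

With $\theta=\psi(P)$ and $\theta'=\psi(P')$, define
$$\tau^\infty(P',P,u)=\frac{(P')^2h_{\theta'}-u\int h_{\theta'}(x,x)P'(dx)}{1-u}-2(P'\otimes P)h_\theta+P^2h_\theta-(\theta'-\theta)^TP^2\nabla_\theta h_\theta .$$
This function is smooth. At $(P,P,0)$ its value and its first derivative in $P'$ vanish. Writing $\dot\psi=D\psi(P)[\nu]$, a second differentiation gives
$$A_P[\nu,\nu]=\nu^2h_\theta+2\dot\psi^T(\nu\otimes P)\nabla_\theta h_\theta+\tfrac12\dot\psi^T(P^2\nabla^2_\theta h_\theta)\dot\psi .$$
At $P=Q$, the first term has infinite rank by Assumption 4, and the others have finite rank. So $\tau^\infty$ is a root.

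Under $H_0$, we have $T_n=n\tau^\infty(Q_1,Q,1/n)$ w.o.p. The theorem is Proposition 2(i) with $j=0$. ∎

### A.4 Proof of Theorem 4

Let $\tau^L$ be $\tau^\infty$ with the gradient term replaced by the sum in (3), so that $R_n(P^\star,P)=n\tau^L(P^\star,P,1/n)$. By (2), the difference $\tau^L-\tau^\infty$ is $O(|\theta'-\theta|^{L+1})$, and it does not depend on $u$. Hence $\tau^L$ is a root, and
$$\tau^L_a=\tau^\infty_a\qquad(a\le L-2).\tag{10}$$

Let $K=m+1$. For $0\le i\le m$ we construct polynomials $\tilde c_i(P,u)$ in $u$ with smooth coefficients. The function $\tau^L(P',P,u)-u\tilde c_i(P',u)$ is again a root, and we denote its expansion coefficients by $F^i_l$. We require:

**(a)** For every $j$, w.o.p. $|c_i(Q_j)-\tilde c_i(Q_j,1/n)|\le C_jn^{-K}$.

**(b)** If $i\ge1$, then for all $P$ near $Q$ we have $F_0^i(P,0)=1-\gamma$ and $F^i_l(P,0)=0$ for $1\le l<i$.

Start with $\tilde c_0=0$, and suppose that $\tilde c_i$ has been constructed for some $i<m$. By (a) at depth $j+1$ and Proposition 2(i), the conditional distribution function of $R_n(Q_{j+1},Q_j)-c_i(Q_{j+1})$ is w.o.p. uniformly within $Cn^{-K}$ of $F^i(Q_j,\cdot,1/n)$, where
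$$F^i(P,z,u)=\sum_{l<K}u^lF_l^i(P,z).$$
By Proposition 2(ii) and the implicit function theorem, the equation $F^i(P,z,u)=1-\gamma$ has a smooth local solution $z=z_i(P,u)$, near which $\partial_zF^i$ is bounded below. The quantile in (4), at $P=Q_j$, is therefore w.o.p. within $Cn^{-K}$ of $z_i(Q_j,1/n)$.

Let $\tilde z_i$ be the Taylor polynomial of $z_i$ in $u$ of degree $K-1$, and set $\tilde c_{i+1}=\tilde c_i+\tilde z_i$. Then (a) holds for $i+1$.

We check (b) for $i+1$. If $i=0$, subtracting $u\tilde z_0(P',u)$ lowers $\tau_0$ by $z_0(P,0)$. Thus $F_0^1(P,0)=F_0^0(P,z_0(P,0))=1-\gamma$.

If $i\ge1$, property (b) for $i$ gives
$$\tilde z_i(P,u)=u^ie(P)+O(u^{i+1}),\qquad e(P)=-\frac{F_i^i(P,0)}{\partial_zF_0^i(P,0)}.$$
Subtracting $u\tilde z_i(P',u)$ from the root leaves $\tau_0,\dots,\tau_{2i-1}$ unchanged and lowers $\tau_{2i}$ by $e(P)$. By Proposition 2(iii), $F_l^{i+1}=F_l^i$ for $l<i$, and
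$$F_i^{i+1}(P,0)=F_i^i(P,0)+e(P)\partial_zF_0^i(P,0)=0 .$$
This completes the construction, which did not use $H_0$.

(i) Apply Proposition 2(i) with $j=0$ to the root $\tau^\infty-u\tilde c_m(P',u)$ and to $Y_n=T_n-c_m(Q_1)$. Since $L\ge2m$, (10) and Proposition 2(iii) show that its first $m$ coefficients are $F_0^m,\dots,F_{m-1}^m$. At $z=0$, property (b) gives
$$\mathbb P(T_n\le c_m(Q_1))=1-\gamma-b_mn^{-m}+O(n^{-m-1}),$$
where $-b_m$ is the next coefficient at $(Q,0)$.

(ii) By (a), $c_m(Q_1)$ is bounded by a constant w.o.p. On the other hand, $T_n/n\ge\mu(\theta_0)/2$ w.o.p.

(iii) Run the construction with $K=m$, which suffices for (b). By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function of $B$ replications is uniformly within $n^{-m}$ of their conditional distribution function, except with probability at most $2e^{-2n}$. Proposition 2(i) allows $Y_n$ to depend on additional randomness. Hence (a) holds for the simulated critical values, and the arguments for (i) and (ii) apply with remainder $O(n^{-m})$. ∎

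### A.5 Proof of Proposition 1

Let $F^\star$ be the conditional distribution function of $T^{(1)}$. The rejection probability is $\mathbb E\phi_B(F^\star(T_n))$, where
$$\phi_B(v)=\mathbb P\big(\mathrm{Bin}(B,1-v)\le\gamma(B+1)-1\big)$$
is a polynomial with $\int_0^1\phi_B=\gamma$. By (10), the roots $\tau^L$ and $\tau^\infty$ have the same $F_0$. Put $\Psi(P,z)=\phi_B(F_0(P,z))$. Proposition 2(i) with $j=K=1$ gives $\phi_B(F^\star(T_n))=\Psi(Q_1,T_n)+O(n^{-1})$ w.o.p.

Write $\tau_a(y)=\tau_a^\infty(Q;y)$. We have $Q_1=Q+\varepsilon G_0$ and, on an event of overwhelming probability, $T_n=\tau_0(G_0)+\varepsilon\tau_1(G_0)+O_{\rm mom}(\varepsilon^2)$. On such an event, Taylor's formula gives
$$\Psi(Q_1,T_n)=\Phi_0(G_0)+\varepsilon\Phi_1(G_0)+O_{\rm mom}(\varepsilon^2),$$
where
$$\Phi_0(y)=\Psi(Q,\tau_0(y)),\qquad\Phi_1(y)=D\Psi(Q,\tau_0(y))[y]+\partial_z\Psi(Q,\tau_0(y))\,\tau_1(y).$$
The function $\Phi_0$ is even and $\Phi_1$ is odd. Lemma 2 therefore gives $\mathbb E\Phi_0(G_0)=\mathbb E\Phi_0(\Gamma_Q)+O(\varepsilon^2)$ and $\mathbb E\Phi_1(G_0)=O(\varepsilon)$. Finally, $F_0(Q,\tau_0(\Gamma_Q))$ is uniform on $[0,1]$, so $\mathbb E\Phi_0(\Gamma_Q)=\gamma$. ∎

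### A.6 Proof of Corollary 1

The core (1) is tempered. Let $f\in C_c^\infty(\mathcal X)$ satisfy $\int f=0$, and put
$$v=s_{\theta_0}f-\nabla f=-p_{\theta_0}\nabla(f/p_{\theta_0}).$$
Integration by parts gives
$$\iint f(x)h_{\theta_0}(x,x')f(x')\,dx\,dx'=\iint k(x,x')\,v(x)^Tv(x')\,dx\,dx'.$$
This is positive unless $f/p_{\theta_0}$ is constant, which forces $f=0$. The form in Assumption 4 is thus positive definite on the infinite-dimensional space of centred functions $f/q$, so it has infinite rank.

Now let $Q=P_{\theta_0}$. For tempered $f$, both $fq$ and $\nabla(fq)=(\nabla f+s_{\theta_0}f)q$ are integrable, so $Q(\nabla f+s_{\theta_0}f)=0$. Taking $f=k(x,\cdot)$ and $f=\partial_{x_i}k(x,\cdot)$ gives $g_{\theta_0}=0$. Since $\mu\ge0=\mu(\theta_0)$, also $\nabla\mu(\theta_0)=0$. Hence $H_0$ holds. ∎

## Appendix B: The exponent in Theorem 4 is attained

Fix $m$ and $L\ge2m+2$. Let $Q=\mathcal N(0,I_2)$, and let $\psi(P)$ be the mean of the second coordinate. Let $h$ be the KSD core of $\mathcal N(0,1)$ with a Gaussian kernel, applied to the first coordinates. For every $a\in\mathbb R$, the core
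$$h^a_\theta=h+a\theta^{2m+2}$$
satisfies $H_0$ and Assumption 4 with $\theta_0=0$. We show that $b_m$ is a nonconstant affine function of $a$.

Put $v_j=\sqrt n\,\psi(Q_j)$ and $f(v)=v^{2m+2}$. By (2),
$$R^a_n(Q_{j+1},Q_j)=R^0_n(Q_{j+1},Q_j)+an^{-m}\{f(v_{j+1})-f(v_j)-f'(v_j)(v_{j+1}-v_j)\}.$$
Let $Y_n=R_n^0(Q_{j+1},Q_j)-c_i^0(Q_{j+1})$ with $i\le m$, and let $F_l^i$ be its coefficients from Section A.4. For a real polynomial $\Pi$ in two variables, put $\bar\Pi(v)=\mathbb E\Pi(v+\zeta,v)$ with $\zeta\sim\mathcal N(0,1)$. We claim that w.o.p., uniformly in $z$,
$$\begin{aligned}&\mathbb P\big(Y_n+n^{-m}\Pi(v_{j+1},v_j)\le z\mid Q_j\big)\\&\qquad=\sum_{l\le m}n^{-l}F^i_l(Q_j,z)-n^{-m}\bar\Pi(v_j)\,\partial_zF^i_0(Q,z)+O(n^{-m-1/4}).\end{aligned}\tag{11}$$

To see this, repeat Steps 2–4 in the proof of Proposition 2 with $K=m+1$ and a small $\kappa$. Step 3 is unchanged, because the added term can be included in $\varepsilon\Pi_n$. For $|t|\le n^\kappa$, and on the event $|v_j|\le n^\kappa$, which holds w.o.p., the added term changes the characteristic function by
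$$\mathrm itn^{-m}\,\mathbb E\big[\Pi(v_{j+1},v_j)e^{\mathrm itV_{Q_j}(G_j)}\mid Q_j\big]+O(t^2n^{-2m+C\kappa}).$$
The increment $v_{j+1}-v_j$ is a bounded linear functional of $G_j$. By Lemma 2 and Step 1, we may replace $G_j$ by $\Gamma_Q$ and $V_{Q_j}$ by $\tau_0(Q;\cdot)$ in the expectation, with error $O(n^{-1/2+C\kappa})$ w.o.p. The two coordinates are independent under $Q$, so the resulting expectation is $\bar\Pi(v_j)\hat F^i_0(Q,t)$. Esseen's inequality gives (11) for small $\kappa$.

By (11), the added term shifts the conditional quantile by $n^{-m}\bar\Pi(v_j)+O(n^{-m-1/4})$. Write $\mathcal B\pi(v)=\mathbb E\pi(v+\zeta)-\pi(v)$. Induction in (4) gives, w.o.p.,
$$c_i^a(Q_j)=c_i^0(Q_j)+an^{-m}\pi_i(v_j)+O(n^{-m-1/4}),\qquad\pi_0=0,\quad\pi_{i+1}=\mathcal B(f-\pi_i).$$
Here $T_n=R_n^a(Q_1,Q)$. Applying (11) once more, with $j=0$ and $i=m$, yields
$$b_m(a)-b_m(0)=a\,\partial_zF^m_0(Q,0)\,(\pi_{m+1}-\pi_m)(0).$$
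The derivative is positive by Proposition 2(ii), and
$$\pi_{m+1}-\pi_m=(-1)^m\mathcal B^{m+1}f=(-1)^m\frac{(2m+2)!}{2^{m+1}}\ne0 .$$
Hence, for all but one value of $a$, the level error is of exact order $n^{-m}$. ∎
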